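\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}

\newcommand{\normone}[1]{\lVert #1 \rVert_1}
\newcommand{\norminf}[1]{\lVert #1 \rVert_\infty}
\newcommand{\bE}{\bm{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\one}{\bm{1}}

\title{A short proof of the exact tail decay of\\ self-thresholding angular-radial models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When joint and marginal tail probabilities share an exponential rate, the dependence class is decided by the factors in front of the exponential. Leonelli and Gamerman showed that in their bivariate self-thresholding angular-radial (STAR) model, with ingredients that are positive and continuous in the angle, these factors are all of order $1/t$ at level $t$, and deduced the dependence class of the copula. We give a self-contained proof from one inequality and one application of dominated convergence. The inequality says that, on an exceedance region, the gauge exceeds its minimum by at least a multiple of the distance to the nearest vertex of the unit cube. It replaces the separate Laplace analyses of the joint tail, the margins and the asymptotic dependence boundary. Under the same regularity, the argument applies to every positive gauge of the pairwise-deficit family in $d$ dimensions, and gives the factor $t^{-(d-1)}$ and an explicit rate for every subset of components, without the uniqueness and conical-minimum hypotheses of the original $d$-dimensional result.
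\end{abstract}

\section{Introduction}\label{sec:intro}

The chance that several hazards are extreme together is often needed at levels that have never been observed, where a fitted model answers through the decay of its tail. On an exponential scale this decay has two parts, a rate and a factor of smaller order. The rate can be read from the limit set of scaled samples, or from its gauge function \citep{nolde2014,nolde2022}, and a bivariate limit set that misses the corner of the unit square implies asymptotic independence \citep{balkema2010}. When the corner is reached, the joint and marginal rates coincide, and the second part has to be found.

\citet{leonelli2026} find both parts for their self-thresholding angular-radial (STAR) model. Their central theoretical result, Proposition~3 of that paper, shows that the joint and marginal survivors of the bivariate model each carry a factor $1/t$, and that its copula is asymptotically dependent exactly at the upper end of the association parameter. Their Section~S1.2 extends the expansions to $d$ dimensions under additional hypotheses on the directions of slowest decay. The remaining propositions of that paper concern the limit set and rates on the logarithmic scale, and are not used here.

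Earlier work reaches conclusions of this kind in three ways. For homothetic densities, \citet{balkema2012} give criteria for asymptotic dependence through the shape of the limit set as seen from its corner; the STAR density has a free angular factor and is in general not homothetic. For the truncated Gamma radial model of \citet{wadsworth2024}, \citet{lee2025} allow such a factor and bound the tail dependence coefficient from both sides, for bivariate limit sets with a sharp corner and under piecewise smoothness of order three for the gauge and two for the angular factor. The proof of \citet{leonelli2026}, the only one we know of the full statement, integrates out the radius and applies the Laplace expansion of \citet{fulks1961}, adapted to boundary points, to the remaining angular integral. This requires locating each minimum of the exponent and checking that the exponent grows linearly around it. The check is made at the diagonal for the joint survivor, at the axes for the margins, and again on the two sides of the diagonal for the margins of the asymptotically dependent model.

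This paper replaces those steps by a global lower bound for the gauge in Cartesian coordinates (Section~\ref{sec:bound}). The bound supplies an integrable majorant for the density around every vertex of the cube $[0,t]^d$, so a single passage to the limit gives all the survivors, for all parameter values. We use the regularity assumptions of the original result, stated in Section~\ref{sec:model}, and recover it in full (Section~\ref{sec:decay}); in $d$ dimensions the additional hypotheses are no longer needed (Section~\ref{sec:multi}). Two of the tools are classical. Shifting an integral to the minimizer of its exponent is the leading-order Laplace method, in the form familiar from Gaussian orthant probabilities \citep{savage1962,hashorva2005}. Integrating a set function over level sets is the construction of \citet{choquet1954} and \citet{lovasz1983}, which in extreme value theory links stable tail dependence functions to extremal coefficients \citep{strokorb2015,molchanov2016}. Our contribution is the bound, and the splitting of coordinates that proves it. Complete proofs are in Section~\ref{app:proofs}.

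\section{The angular-radial model}\label{sec:model}

We recall the construction of \citet{leonelli2026}. Let $\bE$ take values in $[0,\infty)^d$, $d\ge2$, with radius $R=\normone{\bE}$ and angle $\bm{W}=\bE/R$ in the closed unit simplex $\mathcal{S}_{d-1}$. For $S\subseteq\{1,\ldots,d\}$, the indicator vector $\one_S$ is a vertex of the unit cube. We write $t_q=-\log(1-q)$, and $\sim$ means that the ratio of the two sides tends to one.

\subsection{The gauge}\label{sec:gauge}

Each pair $j<k$ has an association parameter $\bar{\chi}_{jk}\in[0,1]$ and a positive continuous function $\nu_{jk}$ on $[0,1]$, which define the scale function
\[
\sigma_{jk}(w)=1+\bar{\chi}_{jk}\,\tau(w)^{1+\nu_{jk}(w)},\qquad \tau(w)=\frac{\min(w,1-w)}{\max(w,1-w)}.
\]
The gauge is the $\ell_1$ norm less one deficit for each pair,
\begin{equation}\label{eq:gauge}
g(\bx)=\normone{\bx}-\sum_{j<k}D_{jk}(\bx),\qquad
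D_{jk}(\bx)=(x_j+x_k)\Big[1-\frac{1}{\sigma_{jk}\{x_j/(x_j+x_k)\}}\Big],
\end{equation}
with $D_{jk}(\bx)=0$ when $x_j=x_k=0$. It is continuous and homogeneous of order one, and at the vertices of the cube
\begin{equation}\label{eq:vertices}
g(\one_S)=|S|-\sum_{j<k,\ j,k\in S}\delta_{jk},\qquad \delta_{jk}=\frac{2\bar{\chi}_{jk}}{1+\bar{\chi}_{jk}}.
\end{equation}
We assume throughout that $g>0$ on $\mathcal{S}_{d-1}$, without which the model is not defined. Some statements also use the \emph{envelope condition} $g(\bx)\ge\max_jx_j$ for all $\bx\ge\bm{0}$, which the original model imposes to obtain margins of unit rate. When $d=2$ we drop the pair subscripts. Both conditions then hold automatically, because $g(w,1-w)=1/\sigma(w)$ and $\sigma(w)\le1+\tau(w)=1/\max(w,1-w)$.

\subsection{The spliced density}\label{sec:density}

The angle has density $f_{\bm{W}}$. Given $\bm{W}=\bw$, the radius follows a Gamma distribution function $G_{\mathrm{b}}(\cdot\mid\bw)$, with fixed shape and rate $\lambda(\bw)$, up to a threshold $\rho(\bw)$, and its excess over the threshold is exponential with rate $g(\bw)$. As in the original result, we assume throughout that $f_{\bm{W}}$, $\rho$ and $\lambda$ are positive and continuous on $\mathcal{S}_{d-1}$. Since the polar map has Jacobian $r^{d-1}$, the density of $\bE$ for $\normone{\bx}>\max\rho$ is
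\begin{equation}\label{eq:density}
f_{\bE}(\bx)=h(\bx)\,e^{-g(\bx)},\qquad
h(r\bw)=r^{-(d-1)}f_{\bm{W}}(\bw)\{1-G_{\mathrm{b}}(\rho(\bw)\mid\bw)\}\,g(\bw)\,e^{\rho(\bw)g(\bw)}.
\end{equation}
All that we use about $h$ is that it is positive, continuous and homogeneous of order $-(d-1)$ on $[0,\infty)^d\setminus\{\bm{0}\}$.

\section{Tail properties}\label{sec:theory}

\subsection{Bivariate tail decay}\label{sec:decay}

The model is fitted to data with standard exponential margins, but its own margins are not exactly exponential. The result to be proved therefore treats the scale of the data and the copula of the model separately.

\begin{proposition}[{\citealp[Proposition~3]{leonelli2026}}]\label{prop:bivariate}
Take $d=2$ in the model of Section~\ref{sec:model}, with any $\bar{\chi}\in[0,1]$, and put $\eta=(1+\bar{\chi})/2$. For some $c,c_1,c_2\in(0,\infty)$,
\begin{equation}\label{eq:bivariate}
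P(E_1>t,E_2>t)\sim\frac{c}{t}\,e^{-t/\eta},\qquad P(E_j>t)\sim\frac{c_j}{t}\,e^{-t}\quad(j=1,2),\qquad t\to\infty.
\end{equation}
The ratio $\chi(q)=P(E_1>t_q,E_2>t_q)/(1-q)$ vanishes as $q\to1$. The copula of $\bE$ is asymptotically dependent when $\bar{\chi}=1$, and otherwise asymptotically independent with residual tail dependence coefficient $\eta$.
\end{proposition}

Here the coefficient is $\eta$ when the probability that both components exceed their own $q$ quantiles is $(1-q)^{1/\eta}$ times a slowly varying function of $1-q$ \citep{ledford1996}. Asymptotic dependence means that this probability divided by $1-q$ has a positive limit, and asymptotic independence that the limit is zero.

\subsection{A lower bound for the gauge}\label{sec:bound}

For a nonempty set $C$ of components, let
\begin{equation}\label{eq:gamma}
\gamma_C=\min_{S\supseteq C}g(\one_S),
\end{equation}
the least value of the gauge among the vertices that lie in the exceedance region of $C$.

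\begin{proposition}\label{prop:bound}
Let the gauge \eqref{eq:gauge} be positive on $\mathcal{S}_{d-1}$. There is $\kappa>0$ such that, for every nonempty $C$ and every $\bx\ge\bm{0}$ with $x_j\ge1$ for all $j\in C$,
\begin{equation}\label{eq:bound}
g(\bx)\ge\gamma_C+\kappa\,\min_S\norminf{\bx-\one_S}.
\end{equation}
\end{proposition}

The bound identifies the minimum of $g$ on the region, confines the minimizers to vertices, and gives linear growth away from them, both nearby and at infinity. Several vertices may attain the minimum. This is what happens for the first margin at $\bar{\chi}=1$, where $(1,0)$ and $(1,1)$ tie, so that case needs no treatment of its own. The proof writes $\bx=\bu+\bv$, where $\bu$ is a point of the unit cube that remains in the region and accounts for $\gamma_C$, and $\bv$ vanishes only at the vertices and accounts for the distance.

\subsection{Tail decay in $d$ dimensions}\label{sec:multi}

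Proposition~\ref{prop:bivariate} is the case $d=2$ of the next result. The levels are allowed to differ by convergent amounts, since the quantiles of different margins do.

\begin{proposition}\label{prop:general}
In the model of Section~\ref{sec:model}, let $C\subseteq\{1,\ldots,d\}$ be nonempty.
\begin{enumerate}
\item[(a)] If $t\to\infty$ and the levels $t_j\ge t$ satisfy $t_j-t\to a_j<\infty$ for $j\in C$, then
\begin{equation}\label{eq:general}
P(E_j>t_j,\ j\in C)\sim c_C(\ba)\,t^{-(d-1)}e^{-\gamma_Ct},
\end{equation}
where $c_C(\ba)\in(0,\infty)$ is given by \eqref{eq:constant}.
\item[(b)] Under the envelope condition, $\gamma_{\{j\}}=1$ for every $j$ and $\gamma_C\ge1$. Moreover, with $t_j(q)$ the $q$ quantile of $E_j$, there is $K_C\in(0,\infty)$ such that
\begin{equation}\label{eq:copula}
P\{E_j>t_j(q),\ j\in C\}\sim K_C\,(1-q)^{\gamma_C}\,t_q^{(d-1)(\gamma_C-1)},\qquad q\to1.
\end{equation}
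\end{enumerate}
\end{proposition}

Taking $t_j=t$, with $C$ the full set or a singleton, gives the $d$-dimensional expansions of \citet[Section~S1.2]{leonelli2026}. For the joint survivor they assume that $g(\bw)/\min_jw_j$ has a unique minimum on the simplex and that this minimum is conical, and for the margins that the envelope is attained only at the vertices of the simplex. Neither assumption is needed, and the intermediate subsets are covered as well. On the scale of the data, \eqref{eq:general} gives
\begin{equation}\label{eq:datascale}
\frac{P(E_j>t_q,\ j\in C)}{1-q}\sim c_C(\bm{0})\,t_q^{-(d-1)}(1-q)^{\gamma_C-1},
\end{equation}
which under the envelope condition tends to zero, logarithmically when $\gamma_C=1$.

Two numerical computations of the original paper also reduce to formulas. First, the envelope condition, checked there on a grid, holds if and only if $g(\one_S)\ge1$ for every nonempty $S$. Necessity is evaluation at $\one_S$, and sufficiency is noted at the end of Section~\ref{app:bound}. At $d=3$ the condition is $\delta_{12}+\delta_{13}+\delta_{23}\le2$. Second, under that condition the residual tail dependence coefficient of a set $C$ of two or more components is $\eta_C=1/\gamma_C$, whatever the functions $\nu_{jk}$. For $(\bar{\chi}_{12},\bar{\chi}_{13},\bar{\chi}_{23})=(0.5,0.4,0.4)$, for instance, $\eta_{12}=1/\min(4/3,25/21)=0.84$, the value reported there.

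\section{Discussion}\label{sec:discussion}

The exact tail decay of the STAR model follows from \eqref{eq:bound} and dominated convergence, with no appeal to limit set theory or to an expansion theorem. One local calculation of the original proof remains, the first-order behaviour of a single deficit. We need only that its limit is finite: the signs and sizes of the slopes do not have to be checked, because \eqref{eq:bound} already guarantees integrability. The slopes matter only for the values of the constants. These are computed for $d=2$ in Section~\ref{app:constants}, together with the tail dependence coefficient at $\bar{\chi}=1$, for which the original proof gives a lower bound.

The argument has two limits. It uses the pairwise form \eqref{eq:gauge}, and for other gauges, whose minima need not be vertices, the local methods of \citet{fulks1961} and \citet{lee2025} remain appropriate. It also keeps the assumption that the angular density is positive and continuous up to the boundary of the simplex. Some condition of this kind is to be expected, since \citet{lee2025} show that an angular density diverging at the axes can change the dependence class.

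\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\LARGE Supplementary material}
\end{center}

\noindent Section~\ref{app:proofs} proves the three propositions. Section~\ref{app:constants} evaluates the bivariate constants and is not needed for the proofs.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:bound}}\label{app:bound}

Let $p=1+\frac12\min_{j<k}\min_w\nu_{jk}(w)>1$, and for $\bx\ge\bm{0}$ set
\[
u_j=\min(x_j,1)^p,\qquad v_j=x_j-u_j\ge0.
\]

\emph{One pair.} Consider a pair with $x_j=\tau x_k$ and $0\le\tau\le1$, the opposite order being symmetric, and write $\bar{\chi}$, $\delta$ and $\nu$ for its parameters at $\bx$. Two applications of $(1+a)(1+b)\le2(1+ab)$, valid for $a,b\in[0,1]$, give $(1+\tau)(1+\tau^\nu)(1+\bar{\chi})\le4(1+\bar{\chi}\tau^{1+\nu})$. Together with $1+\tau^\nu\ge2\tau^{\nu/2}$, this yields
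\begin{equation}\label{eq:deficit}
D_{jk}(\bx)=x_k\,\frac{(1+\tau)\,\bar{\chi}\,\tau^{1+\nu}}{1+\bar{\chi}\tau^{1+\nu}}
\le\delta x_k\,\frac{2\tau^{1+\nu}}{1+\tau^\nu}\le\delta\,\tau^px_k .
\end{equation}
Since $\tau^pu_k\le u_j\le u_k$, both $u_j+v_k$ and $u_j+v_j=\tau x_k$ are at least $\tau^px_k$. Hence
\begin{equation}\label{eq:split}
D_{jk}(\bx)\le\delta_{jk}\{\min(u_j,u_k)+\min(v_j,v_k)\}.
\end{equation}

\emph{Sum over pairs.} Summing \eqref{eq:split} gives $g(\bx)\ge L(\bu)+L(\bv)$, where, by \eqref{eq:vertices},
\[
L(\bz)=\sum_jz_j-\sum_{j<k}\delta_{jk}\min(z_j,z_k)=\int_0^\infty g\big(\one_{\{j:\,z_j>s\}}\big)\,ds,\qquad \bz\ge\bm{0}.
\]
If $x_j\ge1$ on $C$, the level sets of $\bu$ contain $C$ for $s<1$ and are empty afterwards. Those of $\bv$ are nonempty exactly for $s<\max_jv_j$. With $\beta=\min_{S\ne\emptyset}g(\one_S)>0$, therefore,
\[
g(\bx)\ge\gamma_C+\beta\max_jv_j .
\]
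Now $v_j=x_j-1$ if $x_j\ge1$. On $[0,1]$ the function $s-s^p$ is concave and vanishes at both ends, so comparison with its value at $1/2$ gives $s-s^p\ge(1-2^{1-p})\min(s,1-s)$. In either case $v_j$ is at least $1-2^{1-p}$ times the distance from $x_j$ to $\{0,1\}$, and \eqref{eq:bound} follows with $\kappa=\beta(1-2^{1-p})$. \qed

\medskip
Positivity of $g$ was used only at the vertices. If $g(\one_S)\ge1$ for all nonempty $S$, then \eqref{eq:bound} with $C=\{j\}$ and homogeneity give $g(\bx)\ge x_j$, which is the envelope condition.

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

\emph{Domination.} Let $t>\max\rho$. Round each point $\bx$ of the region $\{\bx\ge\bm{0}:x_j>t_j,\ j\in C\}$ to a nearest vertex of $[0,t]^d$, writing $\bx=t\one_S+\by$ with $S=\{j:x_j>t/2\}\supseteq C$. By \eqref{eq:density} and the homogeneity of $h$,
\begin{equation}\label{eq:cells}
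t^{d-1}e^{\gamma_Ct}\,P(E_j>t_j,\ j\in C)=\sum_{S\supseteq C}\int_{T_{S,t}}h(\one_S+\by/t)\,e^{\gamma_Ct-g(t\one_S+\by)}\,d\by,
\end{equation}
where $T_{S,t}$ is defined by $y_j>t_j-t$ on $C$, $y_j>-t/2$ on $S\setminus C$ and $0\le y_j\le t/2$ off $S$. As $\normone{\bx/t}\ge1$, the factor $h$ is at most its maximum $H$ on the simplex. By Proposition~\ref{prop:bound} at $\bx/t$, the exponent is at most $-\kappa\norminf{\by}$. Each integrand is thus bounded by the integrable function $He^{-\kappa\norminf{\by}}$.

\emph{Limit.} The indicator of $T_{S,t}$ converges almost everywhere to that of
\[
T_S=\{\by\in\mathbb{R}^d:\ y_j>a_j\text{ on }C,\ y_j\ge0\text{ off }S\}.
\]
For fixed $\by\in T_S$,
\begin{equation}\label{eq:local}
D_{jk}(t\one_S+\by)-tD_{jk}(\one_S)\longrightarrow
\begin{cases}
D_{jk}(\by), & j,k\notin S,\\[2pt]
0, & \text{just one of $j,k$ in $S$},\\[2pt]
\delta_{jk}\Big\{\dfrac{y_j+y_k}{2}-\dfrac{1+\nu_{jk}(1/2)}{1+\bar{\chi}_{jk}}\,|y_j-y_k|\Big\}, & j,k\in S.
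\end{cases}
\end{equation}
The first line is an identity, since $D_{jk}$ depends only on coordinates $j$ and $k$. In the second, \eqref{eq:deficit} makes the deficit $O(t^{1-p})$. In the third, the deficit is $(2t+y_j+y_k)\,\bar{\chi}_{jk}z/(1+\bar{\chi}_{jk}z)$ with $z=\tau^{1+\nu}$. Here $t(1-\tau)\to|y_j-y_k|$ and $\nu\to\nu_{jk}(1/2)$, so $t(1-z)\to\{1+\nu_{jk}(1/2)\}|y_j-y_k|$, and differentiating the fraction at $z=1$ gives the limit.

It follows that $g(t\one_S+\by)-tg(\one_S)$ has a finite limit $\ell_S(\by)$. By dominated convergence, the terms of \eqref{eq:cells} with $g(\one_S)>\gamma_C$ tend to zero, and the sum tends to
\begin{equation}\label{eq:constant}
c_C(\ba)=\sum_{S\supseteq C:\ g(\one_S)=\gamma_C}h(\one_S)\int_{T_S}e^{-\ell_S(\by)}\,d\by<\infty.
\end{equation}
This sum has at least one term, by \eqref{eq:gamma}, and each term is positive. This proves (a).

\emph{Quantiles.} Under the envelope condition $g(\one_S)\ge1$ for nonempty $S$, with equality for singletons, so $\gamma_C\ge1$ and $\gamma_{\{j\}}=1$. Put $c_j=c_{\{j\}}(0)$. The quantile $t_j=t_j(q)$ tends to infinity, and (a) gives $1-q\sim c_jt_j^{-(d-1)}e^{-t_j}$. Taking logarithms shows that $t_j\sim t_q$, whence
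\[
e^{-t_j}\sim(1-q)\,t_q^{d-1}/c_j .
\]
With $t=\min_{j\in C}t_j$ and $c_\ast=\min_{j\in C}c_j$, we get $e^{-t}\sim(1-q)t_q^{d-1}/c_\ast$ and $t_j-t\to a_j=\log(c_j/c_\ast)$. Substitution in \eqref{eq:general} gives \eqref{eq:copula}, with $K_C=c_C(\ba)/c_\ast^{\gamma_C}$. \qed

\subsection{Proof of Proposition~\ref{prop:bivariate}}\label{app:bivariate}

For $d=2$ the envelope condition holds, and $\gamma_{\{1,2\}}=g(1,1)=2/(1+\bar{\chi})=1/\eta$. Thus \eqref{eq:bivariate} is \eqref{eq:general} with $t_j=t$, and $\chi(q)\to0$ by \eqref{eq:datascale}. By \eqref{eq:copula}, the joint survivor of the copula is asymptotic to $K_{\{1,2\}}(1-q)^{1/\eta}t_q^{1/\eta-1}$. The last factor is slowly varying, so the coefficient is $\eta$. After division by $1-q$ the limit is zero if $\bar{\chi}<1$, and $K_{\{1,2\}}>0$ if $\bar{\chi}=1$. \qed

\section{The bivariate constants}\label{app:constants}

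\emph{Survivors.} Let $d=2$, $\bar{\nu}=\nu(1/2)$ and $\theta=(1+3\bar{\chi}+2\bar{\chi}\bar{\nu})/(1+\bar{\chi})^2$. From \eqref{eq:local},
\[
\ell_{\{1\}}(\by)=\ell_{\{2\}}(\by)=y_1+y_2,\qquad \ell_{\{1,2\}}(\by)=\min(y_1,y_2)/\eta+\theta\,|y_1-y_2|.
\]
Integrating on the two sides of the diagonal in \eqref{eq:constant} gives
\[
c=\frac{2\eta\,h(1,1)}{\theta},\qquad
c_j=\begin{cases}
h(\one_{\{j\}}), & \bar{\chi}<1,\\[2pt]
h(\one_{\{j\}})+h(1,1)\{\theta^{-1}+(\theta-1)^{-1}\}, & \bar{\chi}=1,
\end{cases}
\]
in agreement with \citet[Section~S2.6]{leonelli2026}.

\emph{Tail dependence coefficient.} At $\bar{\chi}=1$ we have $\eta=1$ and $\theta=1+\bar{\nu}/2$. Label the components so that $c_1\le c_2$, and put $a=\log(c_2/c_1)$. Splitting the integral over $\{y_1>0,\ y_2>a\}$ at $y_1=a$ gives the tail dependence coefficient of the copula,
\[
K_{\{1,2\}}=\frac{h(1,1)}{c_1}\Big\{\frac{2e^{-a}}{\theta}+\frac{e^{-a}-e^{-\theta a}}{\theta(\theta-1)}\Big\}
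=\frac{c}{c_2}\Big\{1+\frac{1-(c_1/c_2)^{\bar{\nu}/2}}{\bar{\nu}}\Big\}.
\]
The lower bound $c/\max(c_1,c_2)$ obtained in the original proof is therefore attained exactly when $c_1=c_2$.

\end{document}
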